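# Additive Universal Adversarial Perturbations for Quantum Classifiers from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum classifiers that read classical data through amplitude encoding admit additive Universal Adversarial Perturbations (UAPs). Anil, Vinod and Narayan proved that a sufficiently long vector, added to any input, forces the classifier to output the label of that vector. We show that this theorem follows in a few lines from the triangle inequality, applied to the square roots of the class scores before the input is normalized. The proof needs no spectral decomposition, no optimization and no distance between quantum states. It lowers the original norm threshold by a factor of at least $2d$ in dimension $d$, and the resulting threshold is optimal. The same inequality proves their companion theorem on perturbations of prescribed norm.

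## Introduction

Parametrized quantum circuits (PQCs) are among the most studied models in quantum machine learning. To classify a classical vector with a PQC, one commonly normalizes the vector and stores its entries as the amplitudes of a quantum state. The prediction then depends only on the direction of the vector.

Anil, Vinod and Narayan (2024), henceforth AVN, showed that an adversary can exploit this. Their main result (Theorem 1) gives an explicit length beyond which a perturbation $p$ sends every unit input to the class of $p$. Their Theorem 2 describes inputs on which a shorter perturbation still succeeds. The proofs rest on four lemmas: a coordinate formula for the class probabilities, a continuity estimate obtained from a spectral decomposition and a trace bound, and two calculus estimates on the effect of normalization.

This paper replaces those lemmas by one inequality. Its contributions are the following:

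- We give a short, self-contained proof of Theorem 1 of AVN, with a smaller threshold that does not involve the dimension.
- We derive their Theorem 2 from the same inequality.
- We show that no smaller threshold can be deduced from the class probabilities of the perturbation alone.

## Related Work

### Perturbations and Margins for Neural Networks

UAPs were introduced by Moosavi-Dezfooli et al. (2017). Zhang et al. (2020) found experimentally that a targeted UAP acts as the signal, with the image acting as noise. We adopt this view.

Tsuzuku, Sato and Sugiyama (2018, Proposition 1) showed that a displacement $w$ lowers the margin of an $L$-Lipschitz score vector by at most $\sqrt2L\|w\|$. Our Lemma 1 is this margin argument for a particular choice of scores, and we prove it directly.

### Perturbations and Margins for PQC-Based Classifiers

The only proof of the AVN theorems that we know of in the literature is the original one. Shorter derivations can, however, be assembled from general robustness certificates. Let $P_1>P_2$ be the two largest class probabilities of a state. A second state receives the same label in either of the following cases:

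- Their trace distance is below $(P_1-P_2)/2$. See Weber et al. (2021, Lemma 2), and Dowling et al. (2024, Theorem 1) for the binary case.
- Their fidelity $F$ satisfies $1-F<(\sqrt{P_1}-\sqrt{P_2})^2/2$. This is Lemma 1 of Guan, Fang and Ying (2021), the result closest to ours. The gap between square roots of probabilities already appears there.

Either certificate can be combined with the geometric estimate $1-F\le\|p\|^{-2}$ for the encodings of $p$ and $p+x$. The second then gives the same threshold as our Theorem 1, so we claim novelty for the proof and not for the constant.

Besides the geometric estimate, the first route uses Hölder duality and the formula for the trace distance of pure states. The second uses monotonicity of fidelity and an extremal problem for probability vectors. Our proof needs neither a certificate for states nor the geometric estimate.

## Background

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_0,\dots,e_{d-1}$ is the standard basis of $\mathbb R^d$.

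**Amplitude Encoding.** A nonzero vector $v\in\mathbb R^d$, with $d=2^D$, is encoded as the $D$-qubit state $v/\|v\|$.

**Quantum Classifiers.** A classifier $\mathcal Q$ with $k\ge2$ classes appends $K=\lceil\log_2k\rceil$ ancillary qubits in state $|0\rangle^{\otimes K}$, applies a unitary $U$, and measures the ancillas. Its prediction is the most probable outcome among $0,\dots,k-1$.

**Class Amplitudes.** For any $v\in\mathbb R^d$, normalized or not, put
$$A_jv=(I\otimes\langle j|)\,U\,(v\otimes|0\rangle^{\otimes K}),\qquad a_j(v)=\|A_jv\|.$$
By the Born rule, the encoding of $v\neq0$ gives outcome $j$ with probability $a_j(v)^2/\|v\|^2$. Thus $\mathcal Q$ predicts the class with the largest $a_j(v)$. The matrix that AVN call $M^j$ is $A_j^\dagger A_j$.

Since $A_j$ is linear, $a_j$ satisfies the triangle inequality and $a_j(sv)=|s|\,a_j(v)$. For $i\ne j$ we have $a_i(v)^2+a_j(v)^2\le\|v\|^2$, because probabilities sum to at most one. Hence
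$$a_i(v)+a_j(v)\le\sqrt2\,\|v\|.\tag{1}$$

## Additive UAPs

**Motivation.** Normalization divides all class amplitudes by the same number, so it cannot change which one is largest. We may therefore work with $p+x$ itself. The lead of the winning amplitude at $p$ grows linearly with $\|p\|$, while by (1) a unit input can reduce that lead by at most $\sqrt2$.

### Existence of Additive UAPs

We work in the setting of AVN.

**Assumption 1.** Inputs are unit vectors $x\in\mathbb R^d$. Under a perturbation $p\in\mathbb R^d\setminus\{0\}$, the classifier $\mathcal Q$ receives the amplitude encoding of $p+x$.

**Assumption 2.** The direction $\hat p=p/\|p\|$ has a unique most probable class $c$.

Assumption 2 loses nothing, since the original statements are vacuous or immediate in the case of a tie (Appendix B).

Let $c'$ be a second most probable class of $\hat p$. Define the amplitude gap and the probability gap by
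$$\gamma=a_c(\hat p)-a_{c'}(\hat p),\qquad \Delta=a_c(\hat p)^2-a_{c'}(\hat p)^2=\hat p^TM^c\hat p-\hat p^TM^{c'}\hat p.$$
Both lie in $(0,1]$. The constants in the AVN theorems are
$$\epsilon_c=\sqrt{1+\frac{\Delta}{2d}}-1,\qquad R=\frac{2}{\epsilon_c\sqrt{4-\epsilon_c^2}},\qquad \epsilon'=\epsilon_c^2-\frac{\epsilon_c^4}{4}=\frac1{R^2}.$$

Complete proofs of the results below are in Appendix A. Only one lemma is needed.

**Lemma 1.** *Let $s\in\mathbb R$ and $w\in\mathbb R^d$ satisfy $\gamma|s|>\sqrt2\,\|w\|$. Then $s\hat p+w$ is nonzero, and $c$ is its unique most probable class.*

*Proof sketch:* At $s\hat p$, the amplitude of $c$ leads every other amplitude by at least $\gamma|s|$. By the triangle inequality and (1), adding $w$ costs at most $\sqrt2\|w\|$.

Taking $w$ to be the input gives the main theorem. Its second sentence is Theorem 1 of AVN.

**Theorem 1.** *If $\|p\|>\sqrt2/\gamma$, then $\mathcal Q$ classifies $p+x$ as $c$ for every input $x$. In particular, this holds whenever $\|p\|\ge R$.*

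*Proof sketch:* Apply Lemma 1 with $s=\|p\|$ and $w=x$, and check that $R\ge1/\epsilon_c\ge4d/\Delta\ge2d\cdot\sqrt2/\gamma$.

For shorter perturbations, we take $w$ to be the part of the input orthogonal to $p$. The three numbered conditions below are those of Theorem 2 of AVN. As in their proof, $\delta$ is the norm of $p$ (see Appendix B).

**Theorem 2.** *Let $\delta=\|p\|$, let $x$ be an input with $p+x\ne0$, and put $t=\hat p^Tx$. Then $\mathcal Q$ classifies $p+x$ as $c$ if*
$$\gamma^2(\delta+t)^2>2(1-t^2).\tag{2}$$
*Moreover, for $\delta<R$ the polynomial*
$$q(z)=z^2+2\delta\epsilon'z+\epsilon'(\delta^2+1)-1$$
*has real roots $t_1\le t_2$ in $[-1,1]$. Each of the following conditions ensures that $p+x$ is classified as $c$:*

1. *$\delta\ge R$;*
2. *$1\le\delta<R$, and $t\le t_1$ or $t\ge t_2$;*
3. *$\delta<1$ and $t\ge t_2$.*

*Proof sketch:* Apply Lemma 1 with $s=\delta+t$ and $w=x-t\hat p$. Condition 1 is covered by Theorem 1. Conditions 2 and 3 both give $q(t)\ge0$, which implies (2).

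### Optimality of the Threshold

A particular classifier may be fooled by a shorter perturbation. As a guarantee based on the class probabilities of $\hat p$, however, Theorem 1 is exact. Weber et al. (2021, Theorem 2) prove a related tightness result for perturbations of states when the two largest probabilities sum to one.

**Theorem 3.** *Let $k\le d$, and let $(P_0,\dots,P_{k-1})$ be a probability vector with unique largest entry $P_c$. There are a classifier, a unit vector $\hat p$ with these class probabilities, and an input $x$ with the following property. At $r\hat p+x$, class $c'$ is more probable than $c$ for $0<r<\sqrt2/\gamma$, and ties with $c$ for $r=\sqrt2/\gamma$.*

*Proof sketch:* Measure in the computational basis and take $x=(e_{c'}-e_c)/\sqrt2$.

## Discussion and Conclusion

The existence of additive UAPs rests on two facts: the class amplitudes are seminorms of the unnormalized input, and they satisfy (1). Two extensions follow at once.

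First, the circuit may be noisy. A fixed quantum channel followed by a measurement is described by positive semidefinite matrices $E_j$ with $\sum_jE_j\preceq I$. The proofs of Theorems 1 and 2 apply unchanged with $A_j=E_j^{1/2}$.

Second, AVN clip the perturbed images in their experiments, a step that their theory leaves out. Normalizing, clipping to $[0,1]$ and renormalizing amounts to encoding the coordinatewise positive part $(p+x)_+$. This vector equals $p_++w$ with $\|w\|\le\|x\|=1$. By Lemma 1, Theorem 1 therefore holds with clipping when its hypotheses are imposed on $p_+$, with $c$ and $\gamma$ computed from $p_+$.

The argument uses the fact that amplitude encoding is linear up to scale, and it does not address other encodings.

## Ethics Statement

This paper analyzes a published vulnerability and introduces no new attack algorithm. The sharper threshold may help in assessing the exposure of amplitude-encoded classifiers.

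# Technical Appendix

## A. Theoretical Proofs

### Lemma 1

**Statement:** If $\gamma|s|>\sqrt2\|w\|$, then $v=s\hat p+w$ is nonzero and has $c$ as its unique most probable class.

**Proof:** For each $j\ne c$, the triangle inequality and (1) give
$$a_c(v)-a_j(v)\ \ge\ |s|\big(a_c(\hat p)-a_j(\hat p)\big)-\big(a_c(w)+a_j(w)\big)\ \ge\ \gamma|s|-\sqrt2\,\|w\|\ >\ 0.$$
In particular $a_c(v)>0$, so $v\ne0$. ∎

### Theorem 1

**Statement:** If $\|p\|>\sqrt2/\gamma$, and in particular if $\|p\|\ge R$, every perturbed input is classified as $c$.

**Proof:** The first claim is Lemma 1 with $s=\|p\|$ and $w=x$.

For the second, $\sqrt{1+u}\le1+u/2$ gives $0<\epsilon_c\le\Delta/(4d)$, and (1) gives $\Delta=\gamma\,(a_c(\hat p)+a_{c'}(\hat p))\le\sqrt2\,\gamma$. Therefore
$$R\ \ge\ \frac1{\epsilon_c}\ \ge\ \frac{4d}{\Delta}\ \ge\ 2d\cdot\frac{\sqrt2}{\gamma}\ >\ \frac{\sqrt2}{\gamma}.\tag{3}$$
∎

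### Theorem 2

**Statement:** Let $\delta=\|p\|$, $p+x\ne0$ and $t=\hat p^Tx$. Inequality (2), or any of conditions 1–3, ensures that $p+x$ is classified as $c$. For $\delta<R$, the roots of $q$ are real and lie in $[-1,1]$.

**Proof:** Put $s=\delta+t$ and $w=x-t\hat p$. Then $p+x=s\hat p+w$ and $\|w\|^2=1-t^2$. So (2) is exactly the hypothesis of Lemma 1, which proves the first claim. Condition 1 suffices by Theorem 1.

Now let $\delta<R$. By (3), we have $\epsilon'=R^{-2}\le\gamma^2/8\le1/8$. Expanding the right side verifies the identity
$$q(z)=\epsilon'(\delta+z)^2-(1-\epsilon')(1-z^2).\tag{4}$$
The discriminant of $q$ is $4(1-\epsilon')(1-\epsilon'\delta^2)>0$, so its roots are real. They lie in $[-1,1]$ because (4) is positive for $|z|>1$.

Since $q$ is monic, conditions 2 and 3 each give $q(t)\ge0$. By (4), this yields
$$\|w\|^2\le\frac{\epsilon'}{1-\epsilon'}\,s^2\le\frac{\gamma^2s^2}{7}.$$
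If $s=0$, then $w=0$ and $p+x=0$, which is excluded. Hence $2\|w\|^2<\gamma^2s^2$, which is (2). ∎

### Theorem 3

**Statement:** For $k\le d$ and any prescribed class probabilities of $\hat p$ with a unique maximum, there are a classifier and an input $x$ such that $c'$ beats $c$ at $r\hat p+x$ for $0<r<\sqrt2/\gamma$, with a tie at $r=\sqrt2/\gamma$.

**Proof:** Let $U$ be the permutation $|i\rangle|m\rangle\mapsto|i\rangle|(m+i)\bmod2^K\rangle$. For $v$ supported on the first $k$ coordinates, we have $a_j(v)=|v_j|$. Thus $\hat p=\sum_j\sqrt{P_j}\,e_j$ has the prescribed probabilities, and $\gamma=\sqrt{P_c}-\sqrt{P_{c'}}$.

Take $x=(e_{c'}-e_c)/\sqrt2$ and $v=r\hat p+x$. Then
$$a_{c'}(v)^2-a_c(v)^2=(v_{c'}+v_c)(v_{c'}-v_c)=r\big(\sqrt{P_c}+\sqrt{P_{c'}}\big)\big(\sqrt2-r\gamma\big).$$
This is positive for $0<r<\sqrt2/\gamma$ and zero at $r=\sqrt2/\gamma$. ∎

## B. Comparison with the Original Statements

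**Measurement rule.** Assumption 4 of AVN writes the class probability as an inner product involving an all-ones vector. Their proofs, and the matrices $M^j$ in their theorems, interpret it as the Born probability of the ancilla outcome. We do the same.

**Ties.** If $\hat p$ has two most probable classes, then $\epsilon_c=0$ and no finite $p$ meets the threshold $R$. In Theorem 2 we then have $q(z)=z^2-1$, so conditions 2 and 3 force $x=\pm\hat p$. A nonzero $p+x$ is then a multiple of $\hat p$ and has the same class probabilities.

**The norm in Theorem 2.** AVN state this theorem under the constraint $\|p\|\le\delta$, and their proof chooses $\|p\|=\delta$. The statement must be read with this choice, because it fails for arbitrary shorter $p$. For example, take the classifier from the proof of Theorem 3 with $d=k=2$, and let $p=e_0/2$, $x=e_1$ and $\delta=R$. Then $c=0$ and condition 1 holds, but $p+x$ is classified as $1$.

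**The zero vector.** The hypothesis $p+x\ne0$ in Theorem 2 excludes only the case $\delta=1$, $x=-\hat p$, where the encoding is undefined.
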